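\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label={\rm(\roman*)}}

\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F_L}
\newcommand{\cO}{\mathcal O}
\newcommand{\ee}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Velocity and Length of First-Order Methods\\ with a Prescribed Value Rate in Hilbert Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.}
Inertial gradient algorithms with vanishing Tikhonov regularization come with one rate for the objective values and another for the discrete velocity $\|x_{k+1}-x_k\|$. We determine how far the second can be improved while the first is kept, for smooth convex minimization in an infinite-dimensional Hilbert space.
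Among all first-order methods with value rate $\cO(k^{-p})$, the optimal velocity is $1/(k\log k)$ for $0<p<2$ and $1/k$ for $p=2$. The optimal length of the first $k$ steps is $\sqrt{\log\log k}$ and $\sqrt{\log k/\log\log k}$, respectively.
For local methods, which evaluate the gradient within a bounded multiple of the last step from the current iterate, the optimal velocities are $1/(k\sqrt{\log k})$ and $1/k$, and the optimal length is $\sqrt{\log k}$.
Each bound is attained, with constants depending on the objective, by a deterministic method that converges strongly to the minimum-norm minimizer. None can be improved by a prescribed factor tending to zero, even by a randomized method whose iterates are not required to converge.

\tableofcontents

\section{Introduction}

Throughout, $\cH$ is a real separable Hilbert space of infinite dimension, and $L>0$ is fixed. We study the problem
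\begin{equation}\label{prob}
\min\{f(x):x\in\cH\},\qquad f\in\cF,
\end{equation}
where $\cF$ is the class of convex functions that have an $L$-Lipschitz gradient and attain their minimum. The minimizer of least norm is written $x^*$.

To solve \eqref{prob}, Adly, Ho and Nguyen \cite{AHN} analyze the algorithm
\begin{equation}\label{triga}\tag{TRIGA}
\begin{cases}
y_k=x_k+(1-\delta\sqrt{s\varepsilon_k})(x_k-x_{k-1}),\\
x_{k+1}=y_k-s\big(\nabla f(y_k)+\varepsilon_ky_k\big).
\end{cases}
\end{equation}
For $\varepsilon_k$ of order $k^{-p}$ with $0<p\le2$, and under conditions on the parameters, they obtain \cite[Theorems 3.1 and 3.3]{AHN}
\begin{equation}\label{AHNrates}
f(x_k)-\min f=\cO(k^{-p}),\qquad \|x_{k+1}-x_k\|=\cO\big(k^{-(2+p)/4}\big),
\end{equation}
together with $x_k\to x^*$ when $p<2$. The value rate in \eqref{AHNrates} can be compared with the classical oracle lower bound of order $k^{-2}$. Our purpose is to supply the corresponding benchmark for the velocity, and for the length
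\[
\ell_k:=\sum_{j=1}^{k-1}\|x_{j+1}-x_j\|.
\]
There are three parts:
\begin{itemize}
\item lower bounds on the velocity and the length of every first-order method with a given value rate, each realized on one fixed objective;
\item summability and quadratic variation estimates for \ref{triga} at $p=2$;
\item two algorithms built on \ref{triga} that match the lower bounds and converge strongly to $x^*$.
\end{itemize}

\subsection{Related works}

\subsubsection{Continuous-time dynamics}

Algorithm \ref{triga} discretizes the system $\ddot x+\delta\sqrt{\varepsilon(t)}\,\dot x+\nabla f(x)+\varepsilon(t)x=0$ of Attouch, Balhag, Chbani and Riahi \cite{ABCR} and Attouch and L\'aszl\'o \cite{AL}. Its analysis compares the trajectory with the viscosity curve, formed by the minimizers of $f+\frac\varepsilon2\|\cdot\|^2$. Bolte and Pauwels \cite{BP}, strengthening an example of Torralba, showed that this curve can have infinite length in the plane. Ryu \cite{Ryu} showed that Nesterov's flow can have infinite length as well. For gradient flow and gradient descent on quadratics in high dimension, Gupta, Balakrishnan and Ramdas \cite{GBR} found that the worst-case length grows as the square root of the logarithm of the condition number. These results concern specified curves and algorithms.

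\subsubsection{Discrete algorithms}

Without regularization, Nesterov-type schemes with damping parameter $\alpha>3$ satisfy
\begin{equation}\label{classical}
\sum_kk\,(f(x_k)-\min f)<+\infty,\qquad \sum_kk\,\|x_{k+1}-x_k\|^2<+\infty,
\end{equation}
and their velocity is $o(1/k)$; see Chambolle and Dossal \cite{CD} and Attouch and Peypouquet \cite{AP}. Karapetyants and L\'aszl\'o \cite{KL} combined the value rate $\cO(k^{-p})$, $p<2$, with minimum-norm selection by using two Tikhonov terms. The critical case $p=2$ was recently treated, for close variants of \ref{triga}, by Shehu \cite{Shehu} and by Li, He and Xiao \cite{LHX}. For $\alpha>3$ they prove strong convergence to $x^*$, values $o(k^{-2})$ and velocity $o(1/k)$. This is the best earlier velocity estimate that we know of for accelerated methods selecting $x^*$.

\subsubsection{Lower bounds}

Oracle lower bounds for the values go back to Nemirovski and Yudin \cite{NY}. Asymptotic versions are studied by Hinder and Jiang \cite{HJ}. Yang et al.\ \cite{Yang} show that the value rate $o(k^{-2})$ of the Chambolle--Dossal scheme admits no prescribed gain. We are not aware of earlier lower bounds on the velocity or the length that hold for all methods with a given value rate on $\cF$.

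Our examples use known tools: smoothed maxima of affine functions with hidden orthogonal directions \cite{NY,GN}, and approximate orthogonality to handle randomization \cite{WS}. Revealing orthogonal displacements one at a time, so that their lengths add, is an idea from convex body chasing \cite{FL}. We arrange these tools at many scales in one function.

\subsection{Motivation and main contributions}

In \eqref{AHNrates}, a weaker value rate comes with a weaker velocity estimate. For the best possible method the dependence must go the other way, since it has more time to make each displacement. We quantify this dependence. Write the value rate as $\cO(G(k)/k^2)$, where $G$ is nondecreasing and satisfies the growth condition \eqref{adm} below. Then the optimal velocity is
\[
\frac1{k\log G(k)}\quad\text{among all methods},\qquad
\frac1{k\sqrt{\log G(k)}}\quad\text{among local methods}.
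\]
Local methods evaluate the gradient at a point $y_k$ with $\|y_k-x_k\|\le\kappa\|x_k-x_{k-1}\|$, as \ref{triga} and Nesterov's method do. We also find the optimal length in both classes. Here ``optimal'' means that the bound is attained on every $f\in\cF$, with a constant depending on $f$, and that no bound smaller by a prescribed factor $\omega_k\to0$ is attained on every $f\in\cF$.

The lower bounds are in Theorem~\ref{thm:lower}, and the upper bounds are in Theorems~\ref{thm:local} and~\ref{thm:free}. Table~\ref{table} lists the results for power rates.

\begin{table}[htbp]
\centering
\caption{Optimal velocity and length. In each row, one deterministic method attains both bounds and converges strongly to $x^*$.}\label{table}
\smallskip
\begin{tabular}{llll}
\toprule
Value rate & Methods & Velocity & Length $\ell_k$\\
\midrule
$k^{-p}$, $0<p<2$ & all & $1/(k\log k)$ & $\sqrt{\log\log k}$\\[1mm]
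$k^{-p}$, $0<p<2$ & local & $1/(k\sqrt{\log k})$ & $\sqrt{\log k}$\\[1mm]
$k^{-2}$ & all & $1/k$ & $\sqrt{\log k/\log\log k}$\\[1mm]
$k^{-2}$ & local & $1/k$ & $\sqrt{\log k}$\\
\bottomrule
\end{tabular}
\end{table}

Thus the velocity estimate in \eqref{AHNrates} is optimal among all first-order methods when $p=2$, and the last row is attained by \ref{triga} itself. Since the lower bounds do not assume convergence of the iterates, minimum-norm selection costs nothing in any of these rates.

\subsection{Outline of the paper}

Section~\ref{sec:lower} defines the classes of methods and proves the lower bounds for a general $G$. Section~\ref{sec:upper} gives the matching algorithms. Section~\ref{sec:cases} specializes to power rates, and Section~\ref{sec:conclusion} lists remaining questions. Two elementary lemmas are proved in the appendix.

\section{First-order methods and general lower bounds}\label{sec:lower}

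\subsection{Methods and value rates}

We fix a function $G\colon[1,+\infty)\to[\ee,+\infty)$ such that, for some $\beta\in(0,2]$,
\begin{equation}\label{adm}\tag{$\mathcal G$}
G(t)\le G(t')\le (t'/t)^{2-\beta}G(t)\qquad\text{for all }1\le t\le t'.
\end{equation}
The main example is $G(t)=\ee\,t^{2-p}$, with $\beta=p$. Set
\[
g(t):=\log G(t),\qquad h(t):=g(t)+\log(1+\log t),\qquad
\Lambda(k):=\Big(\int_1^k\frac{dt}{t\,h(t)}\Big)^{1/2}.
\]
The functions $g$ and $h$ are nondecreasing and at least $1$. For $t\le t'$, condition \eqref{adm} gives
\begin{equation}\label{reg}
\frac{G(t')}{t'^2}\le\frac{G(t)}{t^2}\Big(\frac t{t'}\Big)^{\beta},\qquad
g(t')\le g(t)+2\log\frac{t'}t,\qquad h(t')\le h(t)+3\log\frac{t'}t .
\end{equation}
In particular $G(k)/k^2\to0$ and $\Lambda(k)\to+\infty$.

\begin{definition}
A \emph{first-order method} produces iterates $x_k\in\cH$ and query points $y_k\in\cH$, $k\ge1$. The pair $(x_k,y_k)$ is a function of a random seed and of the answers $(f(y_i),\nabla f(y_i))_{i<k}$, and is a random variable for each fixed $f$. The method is \emph{deterministic} if it ignores the seed. It is \emph{local} if there is a constant $\kappa\ge0$ such that
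\[
\|y_k-x_k\|\le\kappa\|x_k-x_{k-1}\|\qquad\text{for all }k\ge2 .
\]
It has \emph{value rate $G(k)/k^2$} if, for every $f\in\cF$, almost surely $f(x_k)-\min f=\cO(G(k)/k^2)$.
\end{definition}

The constants in $\cO(\cdot)$ may depend on $f$ and on the seed. No linear span condition is imposed. With fixed initial points, \ref{triga} is a deterministic local method.

\subsection{Preparatory results}

We first construct a function made of a sequence of gates. Gate $j$ has a level $c_j$, a width $\eta_j$ and a direction $e_j$. The oracle reveals nothing about later gates until the method has moved beyond $\eta_j$ in the direction $e_j$.

\begin{lemma}\label{lem:gates}
Let $c_1>c_2>\cdots>0$ and $\eta_j>0$. Put $d_j:=c_j-c_{j+1}$ and assume that
\begin{equation}\label{gatecond}
d_j\le L\eta_j^2\quad\text{for all }j,\qquad \sum_j\Big(\frac{\eta_jc_j}{d_j}\Big)^2<+\infty .
\end{equation}
Consider a method with value rate $G(k)/k^2$, and let $\vartheta\in(0,1)$. There are an orthonormal sequence $(e_j)_j$ and $f\in\cF$ with $\min f=0$ such that
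\begin{equation}\label{gatevalue}
\ip{e_j}{x}\le\eta_j\quad\Longrightarrow\quad f(x)\ge c_j/2 .
\end{equation}
Moreover, with probability at least $1-\vartheta$, the run on $f$ admits indices $1=k_1<k_2<\cdots$ such that, for every $j$:
\begin{enumerate}
\item $|\ip{e_j}{x_k}|\le\eta_j/2$ for all $k\le k_j$;
\item $k_{j+1}$ is the first index $k$ with $\max\{\ip{e_j}{x_k},\ip{e_j}{y_k}\}>\eta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $a_j:=d_j/(3\eta_j)$. Then $a_j\eta_j=d_j/3$ and $a_j^2/L\le d_j/9$, so $(a_j)_j$ is bounded. Let $\zeta_1:=\eta_1/2$ and $\zeta_j:=\min\{\eta_j/2,\ d_{j-1}/(2a_j)\}$ for $j\ge2$. For orthonormal vectors $e_i$ to be chosen, and $0\le j\le\infty$, define
\[
F_j(u):=\sup\big(\{0\}\cup\{c_i-a_i\ip{e_i}{u}:i\le j\}\big),\qquad
f_j(y):=\min_{u\in\cH}\Big\{F_j(u)+\frac L2\|u-y\|^2\Big\}.
\]
Each $F_j$ is convex, Lipschitz and nonnegative. It vanishes at $\sum_{i\le j}(c_i/a_i)e_i$, which belongs to $\cH$ by \eqref{gatecond}. By the standard properties of the Moreau envelope \cite[Chapter 12]{BC}, we have $f_j\in\cF$, $\min f_j=0$ and $\nabla f_j(y)=L(y-u)$, where $u$ is the unique minimizer in the definition of $f_j(y)$. We take $f:=f_\infty$.

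\medskip\noindent\emph{Step 1: later gates are hidden.}
Let $1\le j<\infty$ and $\ip{e_j}{y}\le\eta_j$, and let $u$ be the minimizer defining $f_j(y)$. The vector $L(u-y)\in-\partial F_j(u)$ is a convex combination of $0,a_1e_1,\dots,a_je_j$. Hence $\ip{e_j}{u}\le\eta_j+a_j/L$, and
\begin{equation}\label{level}
F_j(u)\ge c_j-\frac{d_j}3-\frac{d_j}9\ge\frac{c_j+c_{j+1}}2 .
\end{equation}
As $f(y)\ge f_j(y)\ge F_j(u)$, this proves \eqref{gatevalue}, both for $f$ and for $f_j$.

Now let $j<m\le\infty$, and suppose in addition that $|\ip{e_i}{y}|\le\zeta_i$ for all integers $i$ with $j<i\le m$. For these $i$ we have $\ip{e_i}{u}=\ip{e_i}{y}$, so \eqref{level} gives
\[
c_i-a_i\ip{e_i}{u}\le c_i+\frac{d_{i-1}}2=\frac{c_{i-1}+c_i}2\le F_j(u).
\]
Thus $F_m(u)=F_j(u)$. Since $F_m\ge F_j$ everywhere, $u$ is also the minimizer defining $f_m(y)$. We conclude that
\begin{equation}\label{same}
f_m(y)=f_j(y),\qquad\nabla f_m(y)=\nabla f_j(y).
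\end{equation}

\medskip\noindent\emph{Step 2: choice of the directions.}
Suppose that $e_1,\dots,e_j$ have been chosen, where $j\ge0$. They determine $f_j$. Put $k_1:=1$. For $j\ge1$, define $k_{j+1}$ as in (ii), but for the run on $f_j$. This index is almost surely finite, because $f_j(x_k)\to0$ and $f_j$ satisfies \eqref{gatevalue} at gate $j$.

An orthonormal sequence in $\{e_1,\dots,e_j\}^\perp$ converges weakly to zero. Along it, the quantity
\[
X(e):=\max_{k\le k_{j+1}}\max\{|\ip{e}{x_k}|,|\ip{e}{y_k}|\},
\]
computed for the run on $f_j$, tends to zero almost surely, hence in probability. We choose a member $e_{j+1}$ of this sequence for which the event $A_{j+1}:=\{k_{j+1}<\infty,\ X(e_{j+1})\le\zeta_{j+1}\}$ has probability at least $1-\vartheta2^{-j-1}$. The vector $e_{j+1}$ is not random.

\medskip\noindent\emph{Step 3: comparison of the runs.}
Fix a seed in $\bigcap_{j\ge1}A_j$, an event of probability at least $1-\vartheta$. By \eqref{same} with $m=j+1$, the runs on $f_j$ and $f_{j+1}$ receive the same answers at all times $k<k_{j+1}$ (for $j=0$ there is no such time). They therefore produce the same points for $k\le k_{j+1}$. Since $\zeta_{j+1}<\eta_{j+1}$, it follows that $k_{j+2}>k_{j+1}$.

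Consequently, all runs on $f_m$ with $j\le m<\infty$ coincide up to time $k_{j+1}$. By the events $A_i$, their points up to that time have $e_i$-coordinate at most $\zeta_i$ in absolute value, for every $i>j$. Applying \eqref{same} with $m=\infty$, we see that the run on $f$ also coincides with them up to time $k_{j+1}$. This proves (i) and (ii).
\end{proof}

We now group the gates into blocks. A block starts with many narrow gates, which use up queries, and ends with wide gates, which force movement.

\begin{proposition}\label{prop:blocks}
Let $\rho_i>0$, and let $N_i,J_i$ be positive integers. Put $C_i:=L\rho_i^2/N_i^2$ and $\theta_i:=2^{-J_i}C_i$, and assume that
\begin{equation}\label{blockcond}
\sum_i\rho_i^2<+\infty,\qquad J_i\le N_i^2,\qquad 2C_{i+1}\le\theta_i\qquad(i\ge1).
\end{equation}
For every method with value rate $G(k)/k^2$ and every $\vartheta\in(0,1)$, there is $f\in\cF$ with $\min f=0$ for which the following holds with probability at least $1-\vartheta$. Whenever $f(x_M)<\theta_i$, we have $M>N_i$ and
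\begin{align}
\|x_M-x_{N_i}\|&\ge\frac{\rho_i}2,\label{move1}\\
\sum_{k=N_i}^{M-1}\big(\|x_{k+1}-x_k\|+\|y_{k+1}-x_{k+1}\|\big)&\ge\frac{\rho_i\sqrt{J_i}}2.\label{move2}
\end{align}
\end{proposition}

\begin{proof}
Block $i$ consists of the following gates, in this order:
\begin{itemize}
\item $N_i$ narrow gates, of width $\rho_iN_i^{-3/2}$ and levels $C_i(2-m/N_i)$, $0\le m<N_i$;
\item $J_i$ wide gates, of width $\rho_iJ_i^{-1/2}$ and levels $2^{-m}C_i$, $0\le m<J_i$.
\end{itemize}
The last level of the block is $2\theta_i$, and the first level of the next block is $2C_{i+1}\le\theta_i$. For a narrow gate, $d_j=C_i/N_i=L\eta_j^2$ and $c_j/d_j\le2N_i$. For a wide gate, $d_j\le C_i\le L\eta_j^2$ and $c_j/d_j\le2$. Block $i$ therefore contributes at most $8\rho_i^2$ to the series in \eqref{gatecond}, and Lemma~\ref{lem:gates} applies. We work on the event that it provides.

Suppose that $f(x_M)<\theta_i$, and let $j$ be the index of a wide gate of block $i$. Since $\theta_i\le c_j/2$, implication \eqref{gatevalue} gives $\ip{e_j}{x_M}>\eta_j$. Hence
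\[
N_i<j\le k_j<k_{j+1}\le M .
\]
By Lemma~\ref{lem:gates}(i), $\ip{e_j}{x_M-x_{N_i}}\ge\eta_j/2$. Bessel's inequality over the $J_i$ wide gates gives \eqref{move1}. By parts (i) and (ii) of the same lemma,
\[
\|x_{k_{j+1}}-x_{k_j}\|+\|y_{k_{j+1}}-x_{k_{j+1}}\|\ge\eta_j/2 .
\]
The intervals $[k_j,k_{j+1})$ are disjoint, so summing over the wide gates gives \eqref{move2}.
\end{proof}

For a local method, \eqref{move2} implies
\begin{equation}\label{move3}
\ell_M-\ell_{N_i}\ge\frac{\rho_i\sqrt{J_i}}{2(1+\kappa)} .
\end{equation}

\subsection{Lower bounds for a general value rate}

\begin{theorem}\label{thm:lower}
Let $G$ satisfy \eqref{adm}, and consider a first-order method on the infinite-dimensional space $\cH$ with value rate $G(k)/k^2$. Let $\omega_k>0$ tend to zero, and let $\vartheta\in(0,1)$. For each of the assertions
\begin{enumerate}
\item $\displaystyle\limsup_{k\to+\infty}\frac{k\,g(k)\,\|x_{k+1}-x_k\|}{\omega_k}=+\infty$,
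\item $\displaystyle\limsup_{k\to+\infty}\frac{\ell_k}{\omega_k\Lambda(k)}=+\infty$,
\end{enumerate}
there is $f\in\cF$ on which it holds with probability at least $1-\vartheta$. If the method is local, the same is true of
\begin{enumerate}[start=3]
\item $\displaystyle\limsup_{k\to+\infty}\frac{k\sqrt{g(k)}\,\|x_{k+1}-x_k\|}{\omega_k}=+\infty$,
\item $\displaystyle\limsup_{k\to+\infty}\frac{\ell_k}{\omega_k\sqrt{\log k}}=+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Replacing $\omega_k$ by $\sup_{m\ge k}\omega_m$, we may assume that $(\omega_k)_k$ is nonincreasing. In each case we choose $\rho_i,N_i,J_i$ satisfying \eqref{blockcond}, and integers $M_i\to+\infty$ such that
\begin{equation}\label{deadline}
G(M_i)/M_i^2=o(\theta_i).
\end{equation}
Let $f$ be given by Proposition~\ref{prop:blocks}. By the value rate and \eqref{deadline}, almost surely $f(x_{M_i})<\theta_i$ for all large $i$. Thus, with probability at least $1-\vartheta$, inequalities \eqref{move1} and \eqref{move2} hold with $M=M_i$ for all large $i$. We argue on this event.

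\medskip\noindent\textbf{Velocity: assertions (i) and (iii).}
Take $\rho_i=2^{-i}$ and $J_i=\lceil g(N_i)\rceil$. Choose the increasing integers $N_i$ successively, so large that $\omega_{N_i}\le4^{-i}$ and \eqref{blockcond} holds. This is possible because $g(t)=\cO(\log t)$. Write $G_i:=G(N_i)$ and set $M_i:=N_i\lceil G_i^{4i/\beta}\rceil$. From \eqref{reg}, $2^{J_i}\le2G_i$ and $4^i\le G_i^{2i}$, we get
\[
\frac{G(M_i)}{M_i^2}\le\frac{G_i^{1-4i}}{N_i^2},\qquad
\theta_i\ge\frac L2\,\frac{G_i^{-1-2i}}{N_i^2}.
\]
As $G_i\ge\ee$, condition \eqref{deadline} follows. Moreover,
\[
\sum_{k=N_i}^{M_i-1}\frac1k\le1+\log\frac{M_i}{N_i}\le\frac{8i}\beta\,g(N_i).
\]
Suppose that $\|x_{k+1}-x_k\|\le K\omega_k/(k\,g(k)^\tau)$ for all $k$, where $K<+\infty$ and $\tau\in\{1,\frac12\}$. Then
\[
\ell_{M_i}-\ell_{N_i}\le\frac{8K}\beta\,i\,4^{-i}g(N_i)^{1-\tau}.
\]
For $\tau=1$ and large $i$, this contradicts the lower bound $2^{-i-1}$ from \eqref{move1}. For $\tau=\frac12$ and a local method, it contradicts the lower bound $2^{-i-1}\sqrt{g(N_i)}/(1+\kappa)$ from \eqref{move3}.

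\medskip\noindent\textbf{Length of an arbitrary method: assertion (ii).}
Take $J_i=1$, $N_1=1$ and
\[
M_i=N_{i+1}=N_i\big\lceil\exp(3h(N_i)/\beta)\big\rceil .
\]
Then $N_{i+1}\ge\ee N_i$, so $1+\log N_i\ge i$. By \eqref{reg} and the monotonicity of $h$,
\begin{equation}\label{grid}
\frac{G(M_i)}{M_i^2}\le\frac{G(N_i)\,\ee^{-3h(N_i)}}{N_i^2}\le\frac1{i^3N_i^2},
\qquad
\int_{N_i}^{N_{i+1}}\frac{dt}{t\,h(t)}\le\frac5\beta .
\end{equation}
For $l\ge1$, choose integers $m_l\ge8^l$ with $\omega_{M_{m_l}}\le4^{-l}$, and set
\[
\rho_i:=\frac1i+\sum_{l\,:\,m_l\ge i}\frac{2^{-l}}{\sqrt{m_l}} .
\]
This sequence is nonincreasing. It is square summable by Minkowski's inequality, since the term indexed by $l$ has $\ell^2$-norm $2^{-l}$. Hence \eqref{blockcond} holds. As $\theta_i\ge L/(2i^2N_i^2)$, condition \eqref{deadline} follows from \eqref{grid}. For $k=M_{m_l}$, summing \eqref{move1} and the second inequality of \eqref{grid} over $i\le m_l$ gives
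\[
\ell_k\ge2^{-l-1}\sqrt{m_l}-\cO(1),\qquad \omega_k\Lambda(k)\le4^{-l}\sqrt{5m_l/\beta}.
\]
Since $2^{-l}\sqrt{m_l}\to+\infty$, assertion (ii) follows.

\medskip\noindent\textbf{Length of a local method: assertion (iv).}
Take $\rho_i=2^{-i}$ and $J_i=\lceil\log N_i\rceil$. Choose $N_i\ge4^i$ successively so that $\omega_{N_i}\le4^{-i}$ and \eqref{blockcond} holds. Put $A:=\lceil5/\beta\rceil$ and $M_i:=N_i^A$. Then $\theta_i\ge\frac L2N_i^{-4}$ and $G(M_i)/M_i^2\le G(1)N_i^{-5}$, which gives \eqref{deadline}. By \eqref{move3}, for all large $i$,
\[
\frac{\ell_{M_i}}{\omega_{M_i}\sqrt{\log M_i}}\ge\frac{2^{i-1}}{(1+\kappa)\sqrt A}.
\]
This proves (iv).
\end{proof}

\begin{remark}
Locality was used only to pass from \eqref{move2} to \eqref{move3}. Assertions (iii) and (iv) therefore hold for every method with the given value rate if the size of step $k$ is measured by $\|x_{k+1}-x_k\|+\|y_{k+1}-x_{k+1}\|$.
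\end{remark}

\section{Tikhonov-regularized algorithms attaining the bounds}\label{sec:upper}

Nothing in this section depends on the dimension of $\cH$. We run \ref{triga}, from arbitrary $x_0,x_1$, with
\begin{equation}\label{crit}\tag{$\mathcal C$}
0<s<\frac1L,\qquad\varepsilon_k=\frac c{k^2}\quad(c>0),\qquad\alpha:=\delta\sqrt{sc}>3 .
\end{equation}
Its inertial coefficient is then $1-\alpha/k$. For a sequence $u=(u_n)_n$, define
\[
V(u):=\sup_{n_1<n_2<\cdots}\Big(\sum_i\|u_{n_{i+1}}-u_{n_i}\|^2\Big)^{1/2}.
\]
We say that $u$ has finite quadratic variation if $V(u)<+\infty$. The functional $V$ satisfies the triangle inequality.

\subsection{Summability estimates for the critical schedule}

Let $\varphi_k:=f+\frac{\varepsilon_k}2\|\cdot\|^2$, let $z_k$ be its minimizer, and put $r_k:=\|z_k\|^2$. It is classical that $\|z_k\|\le\|x^*\|$ and $z_k\to x^*$ strongly; see \cite[Lemma 2.1]{AHN}.

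We need the estimates \eqref{classical} for the regularized scheme. The obstacle is a term of order $(r_k-\|x_k\|^2)/k$ in the energy inequality. In \cite{Shehu} this term is bounded above by $o(1/k)$, which suffices for convergence but does not give summability. Part (iii) of the next lemma handles it by comparison with an earlier point of the viscosity curve. Part (i) is known; compare \cite[Lemma 2.2]{Shehu}.

\begin{lemma}\label{lem:path}
Let $f\in\cF$ and $\varepsilon_k=c/k^2$.
\begin{enumerate}
\item The sequence $(r_k)_k$ is nondecreasing, $V(z)\le\|x^*\|$, and $\sum_kk\|z_k-z_{k-1}\|^2<+\infty$.
\item $\sum_kk\,(f(z_k)-\min f)<+\infty$.
\item Let $Q\ge2$ be an integer, and put $\Delta_k:=r_k-r_{\lfloor k/Q\rfloor}$ for $k\ge Q$. Then $\sum_k\Delta_k/k<+\infty$, and for all $x\in\cH$,
\[
r_k-\|x\|^2\le\frac{2k^2}{c(Q^2-1)}\big(\varphi_k(x)-\varphi_k(z_k)\big)+\Delta_k .
\]
\end{enumerate}
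\end{lemma}

\begin{proof}
(i) Let $m<n$. Since $\nabla f(z_k)=-\varepsilon_kz_k$, monotonicity of $\nabla f$ gives $\ip{\varepsilon_mz_m-\varepsilon_nz_n}{z_n-z_m}\ge0$. This is equivalent to
\[
\|z_n-z_m\|^2\le\frac{\varepsilon_m-\varepsilon_n}{\varepsilon_m+\varepsilon_n}\,(r_n-r_m).
\]
The fraction lies in $(0,1)$, and it is at most $2/n$ when $m=n-1$. So $(r_k)_k$ is nondecreasing, and the other two claims follow by telescoping.

(ii) From $\varphi_i(z_i)\le\varphi_i(z_{i+1})$ we get $f(z_i)-f(z_{i+1})\le\frac{\varepsilon_i}2(r_{i+1}-r_i)$. As $f(z_i)\to\min f$,
\[
\sum_kk\,(f(z_k)-\min f)\le\sum_i\frac{i(i+1)}2\,\frac{\varepsilon_i}2\,(r_{i+1}-r_i)\le\frac c2\|x^*\|^2 .
\]

(iii) The increment $r_i-r_{i-1}$ occurs in $\Delta_k$ only if $i\le k<Qi$. Hence $\sum_k\Delta_k/k\le Q\|x^*\|^2$. Let $m=\lfloor k/Q\rfloor$. The inequalities $\varphi_m(x)\ge\varphi_m(z_m)$ and $\varphi_k(z_m)\ge\varphi_k(z_k)$ give
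\[
\varphi_k(x)-\varphi_k(z_k)\ge\frac{\varepsilon_m-\varepsilon_k}2\,(r_m-\|x\|^2).
\]
The left side is nonnegative and $\varepsilon_m-\varepsilon_k\ge(Q^2-1)c/k^2$, so the claim follows.
\end{proof}

\begin{theorem}\label{thm:triga}
Let $f\in\cF$ and assume \eqref{crit}. Let $(u_k)_k$ be either of the sequences $(x_k)_k$, $(y_k)_k$ generated by \ref{triga}. Then:
\begin{enumerate}
\item $f(u_k)-\min f=\cO(k^{-2})$ and $\|u_{k+1}-u_k\|=\cO(1/k)$;
\item $\sum_kk\,(f(u_k)-\min f)<+\infty$ and $\sum_kk\,\|u_{k+1}-u_k\|^2<+\infty$;
\item $V(u)<+\infty$, and $u_k\to x^*$ strongly.
\end{enumerate}
\end{theorem}

Estimates of type (i) and strong convergence are known for this scheme or its variants \cite{AHN,Shehu,LHX}. The additions needed here are (ii) and $V(u)<+\infty$.

\begin{proof}
Fix $\lambda\in(2,\alpha-1)$ and put $\mu:=\alpha-1-\lambda>0$. Fix an integer $Q\ge2$ with $2/(Q^2-1)\le(\lambda-2)/2$. Write
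\[
v_k:=x_k-x_{k-1},\quad\sigma_k:=z_k-z_{k-1},\quad q_k:=x_k-z_k,\quad D_k:=\varphi_k(x_k)-\varphi_k(z_k).
\]
By strong convexity,
\begin{equation}\label{sc}
\|q_k\|^2\le2k^2D_k/c .
\end{equation}
With $P_{k+1}:=kv_{k+1}+\lambda q_k$, we use the nonnegative energy
\[
E_{k+1}:=sk^2\big(\varphi_k(x_{k+1})-\varphi_k(z_k)\big)+\frac12\|P_{k+1}\|^2+\frac{\lambda\mu}2\|q_k\|^2 .
\]
Below, $k$ is large; in particular $k\ge\max\{\alpha,Q\}$ and $s(L+\varepsilon_k)\le1$.

Apply Lemma~\ref{lem:step} to $\varphi_k$, with $y=y_k$ and $u=(1-\frac\lambda k)x_k+\frac\lambda kz_k$. Using the convexity of $\varphi_k$ and multiplying by $k^2$, we obtain
\[
sk^2\big(\varphi_k(x_{k+1})-\varphi_k(z_k)\big)+\frac12\|P_{k+1}\|^2
\le sk(k-\lambda)D_k+\frac12\|(k-\alpha)v_k+\lambda q_k\|^2 .
\]
Since $q_k=q_{k-1}+v_k-\sigma_k$, the last vector equals $P_k-\mu v_k-\lambda\sigma_k$. Therefore $E_{k+1}-E_k\le S_k+T_k$, where
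\begin{align*}
S_k&:=sk(k-\lambda)D_k-s(k-1)^2\big(\varphi_{k-1}(x_k)-\varphi_{k-1}(z_{k-1})\big),\\
T_k&:=\frac12\|P_k-\mu v_k-\lambda\sigma_k\|^2-\frac12\|P_k\|^2+\frac{\lambda\mu}2\big(\|q_k\|^2-\|q_{k-1}\|^2\big).
\end{align*}

We first estimate the potential part $S_k$. As $\varphi_{k-1}(z_{k-1})\le\varphi_{k-1}(z_k)$,
\[
\varphi_{k-1}(x_k)-\varphi_{k-1}(z_{k-1})\ge D_k-\frac{\varepsilon_{k-1}-\varepsilon_k}2\,(r_k-\|x_k\|^2).
\]
We have $k(k-\lambda)-(k-1)^2\le-(\lambda-2)k$ and $0\le\frac12(k-1)^2(\varepsilon_{k-1}-\varepsilon_k)\le c/k$. Lemma~\ref{lem:path}(iii) and the choice of $Q$ now give
\[
S_k\le-\frac{s(\lambda-2)}2\,kD_k+\frac{sc\,\Delta_k}k .
\]

Next we expand $T_k$. The terms in $\ip{q_{k-1}}{v_k}$ cancel. Substituting $q_{k-1}=q_k-v_k+\sigma_k$ in the remaining terms and using $\lambda+\mu=\alpha-1$, we find
\[
T_k=-\mu\Big(k-\frac{\alpha+1}2\Big)\|v_k\|^2-\lambda(k-\alpha)\ip{v_k}{\sigma_k}
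-\lambda(\alpha-1)\ip{q_k}{\sigma_k}-\frac{\lambda(\alpha-1)}2\|\sigma_k\|^2 .
\]
By Young's inequality and \eqref{sc}, the two inner product terms together are at most
\[
\frac\mu4k\|v_k\|^2+\frac{s(\lambda-2)}4kD_k+Ck\|\sigma_k\|^2,
\]
for a constant $C$ independent of $k$. Hence, for all large $k$,
\[
E_{k+1}-E_k+\frac{s(\lambda-2)}4\,kD_k+\frac\mu2\,k\|v_k\|^2\le Ck\|\sigma_k\|^2+\frac{sc\,\Delta_k}k .
\]
The right side is summable by Lemma~\ref{lem:path}. We conclude that
\begin{equation}\label{sums}
\sup_kE_k<+\infty,\qquad\sum_kkD_k<+\infty,\qquad\sum_kk\|v_k\|^2<+\infty .
\end{equation}

Consider first $u_k=x_k$. The sequences $(P_k)_k$ and $(q_k)_k$ are bounded, so $\|v_k\|=\cO(1/k)$. Since $\varphi_k(z_k)\le\varphi_k(x^*)$, we also have
\[
f(x_{k+1})-\min f\le\frac{E_{k+1}}{sk^2}+\frac{\varepsilon_k}2\|x^*\|^2 .
\]
This proves (i). By Lemma~\ref{lem:path}(iii),
\[
f(x_k)-f(z_k)=D_k+\frac{\varepsilon_k}2(r_k-\|x_k\|^2)\le2D_k+\frac{c\,\Delta_k}{2k^2}.
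\]
Together with \eqref{sums} and Lemma~\ref{lem:path}(ii), this proves (ii).

For $u_k=y_k$, note that $\|y_k-x_k\|\le\|v_k\|$. The descent lemma and the inequality $\|\nabla f\|^2\le2L(f-\min f)$ yield
\[
f(y_k)-\min f\le2\,(f(x_k)-\min f)+L\|v_k\|^2 .
\]
Also $\|y_{k+1}-y_k\|\le2\|v_{k+1}\|+\|v_k\|$. Thus (i) and (ii) hold for $(y_k)_k$.

In both cases $\|u_k-z_k\|\le\|q_k\|+\|v_k\|$. By \eqref{sc}, \eqref{sums}, part (ii) and Lemma~\ref{lem:path}(i), the sequence $(u_k-z_k)_k$ satisfies the hypotheses of Lemma~\ref{lem:qv}. It therefore has finite quadratic variation and tends to zero. Since $V(z)<+\infty$ and $z_k\to x^*$, we obtain (iii).
\end{proof}

In the rest of this section, $(u_n)_{n\ge1}$ denotes the sequence of query points of \ref{triga} under \eqref{crit}. The letters $x_k,y_k$ refer to the new methods. The point $u_{n+1}$ can be computed as soon as $\nabla f(u_1),\dots,\nabla f(u_n)$ are known.

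\subsection{A local algorithm with a speed limit}

Fix $\gamma>0$ and set $w_k:=\gamma/(k\sqrt{g(k)})$. The method walks along the polygon $u_1,u_2,\dots$ with steps of length at most $w_k$. It starts from $x_1=u_1$ with $k_1=1$, and always queries $y_k=x_k$. Having reached $u_n$ at time $k_n$, it computes $u_{n+1}$ and, for $k=k_n,k_n+1,\dots$, performs
\begin{equation}\label{SL}\tag{SL}
x_{k+1}=
\begin{cases}
x_k+w_k\dfrac{u_{n+1}-x_k}{\|u_{n+1}-x_k\|}&\text{if }\|u_{n+1}-x_k\|>w_k,\\[3mm]
u_{n+1}&\text{otherwise.}
\end{cases}
\end{equation}
When the second case occurs, it sets $k_{n+1}:=k+1$ and passes to the next segment. By \eqref{reg} we have $\sum_kw_k=+\infty$, so every $k_n$ is finite.

\begin{theorem}\label{thm:local}
Assume \eqref{adm} and \eqref{crit}, and let $\gamma>0$. Algorithm \eqref{SL} is deterministic and local. For every $f\in\cF$, its iterates converge strongly to $x^*$ and satisfy
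\[
\|x_{k+1}-x_k\|\le\frac{\gamma}{k\sqrt{g(k)}},\qquad\ell_k=\cO\big(\sqrt{\log k}\big).
\]
Moreover, $f(x_k)-\min f=\cO(G(k)^\nu/k^2)$ for every $\nu>0$.
\end{theorem}

\begin{proof}
The velocity bound holds by construction. Put $\xi_m:=\|u_{m+1}-u_m\|$. Given $K$, let $n$ be defined by $k_n\le K<k_{n+1}$. Then $x_K\in[u_n,u_{n+1}]$, $n\le K$, and $n\to+\infty$ with $K$. By Theorem~\ref{thm:triga}, $x_K\to x^*$ and
\[
\ell_K\le\sum_{m\le K}\xi_m\le\Big(\sum_mm\,\xi_m^2\Big)^{1/2}\sqrt{1+\log K}.
\]

For the values, we bound the delay caused by the speed limit. Put $t_m:=k_m$ for $m\le n$, and $t_{n+1}:=K+1$. For $m\le n$, the steps with $t_m\le k\le t_{m+1}-2$ have length exactly $w_k$ and advance along $[u_m,u_{m+1}]$. Hence
\[
\xi_m\ge\sum_{k=t_m}^{t_{m+1}-2}w_k\ge\frac\gamma{\sqrt{g(K)}}\log\frac{t_{m+1}-1}{t_m},
\]
which also holds when the sum is empty. Thus
\begin{equation}\label{delay}
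t_{m+1}\le1+t_m\,\ee^{\chi_m},\qquad
\chi_m:=\frac{\sqrt{g(K)}}\gamma\,\xi_m\le\frac1{2(m+1)}+\frac{g(K)}{2\gamma^2}(m+1)\xi_m^2 .
\end{equation}
By Theorem~\ref{thm:triga}(ii), there is $m_0$, independent of $K$, with $\sum_{m\ge m_0}(m+1)\xi_m^2\le\nu\gamma^2$. Let $K\ge k_{m_0}$. For $m_0\le m\le n+1$ we then have
\[
\exp\Big(\sum_{i=m}^n\chi_i\Big)\le\sqrt{\frac{n+1}m}\;G(K)^{\nu/2}.
\]
Iterating \eqref{delay} from $m_0$ gives
\[
K+1\le k_{m_0}\sum_{m=m_0}^{n+1}\exp\Big(\sum_{i=m}^n\chi_i\Big)\le2k_{m_0}(n+1)\,G(K)^{\nu/2}.
\]
By convexity and Theorem~\ref{thm:triga}(i), $f(x_K)-\min f=\cO(n^{-2})=\cO(G(K)^\nu/K^2)$.
\end{proof}

\subsection{An algorithm with checkpoints}

Without locality, the method can query $y_k=u_k$ and let its iterates take shortcuts. Define
\[
n_0:=1,\qquad n_{j+1}:=n_j\big\lceil G(n_j)^{1/4}\big\rceil\ge2n_j .
\]
For $j\ge1$, the \emph{checkpoint} $\hat u_j$ is the first point of least objective value among the $u_n$ with $n_{j-1}\le n<n_j$. It is known at time $n_j$.

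Only some checkpoints are used. The index $1$ is \emph{retained}. If $i$ is the last retained index before $j$, then $j$ is retained when at least one of the following holds:
\begin{align}
n_j&\ge n_i(1+\log n_i)^{1/4},\label{R1}\tag{R1}\\
f(\hat u_i)&>f(\hat u_j)+n_j^{-2}.\label{R2}\tag{R2}
\end{align}
Rule \eqref{R2} protects the value rate. Rule \eqref{R1} prevents the method from stopping at a minimizer other than $x^*$. Let $\bar u_0:=u_1$, and for $j\ge1$ let $\bar u_j$ be the checkpoint with the largest retained index not exceeding $j$. The iterates are $x_k=u_1$ for $k\le n_1$, and
\begin{equation}\label{CP}\tag{CP}
x_k=\bar u_{j-1}+\frac{\log(k/n_j)}{\log(n_{j+1}/n_j)}\,(\bar u_j-\bar u_{j-1})
\qquad(n_j\le k\le n_{j+1},\ j\ge1).
\end{equation}

\begin{theorem}\label{thm:free}
Assume \eqref{adm} and \eqref{crit}. Algorithm \eqref{CP} is a deterministic first-order method. For every $f\in\cF$, its iterates converge strongly to $x^*$ and satisfy
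\[
f(x_k)-\min f=\cO\Big(\frac{G(k)}{k^2}\Big),\qquad
\|x_{k+1}-x_k\|=o\Big(\frac1{k\,g(k)}\Big),\qquad
\ell_k=\cO(\Lambda(k)).
\]
\end{theorem}

\begin{proof}
The point $x_k$ depends only on the answers at $u_1,\dots,u_{k-1}$. By \eqref{R1}, infinitely many indices are retained. Hence $\bar u_j\to x^*$ and $x_k\to x^*$.

Put $b_j:=n_j^2(f(\hat u_j)-\min f)$. The integers in $[n_{j-1},n_j)$ have sum at least $n_j^2/4$. Theorem~\ref{thm:triga}(ii) therefore gives
\[
B:=\sum_{j\ge1}b_j\le4\sum_nn\,(f(u_n)-\min f)<+\infty .
\]

\medskip\noindent\textbf{Values.}
For every $j\ge1$, either $\bar u_j=\hat u_j$ or \eqref{R2} fails. In both cases $f(\bar u_j)-\min f\le(B+1)n_j^{-2}$. Let $n_j\le k<n_{j+1}$ with $j\ge2$. Then $k\le4n_{j-1}G(k)^{1/2}$, and by convexity
\[
f(x_k)-\min f\le\frac{B+1}{n_{j-1}^2}\le16(B+1)\frac{G(k)}{k^2}.
\]

\medskip\noindent\textbf{Velocity.}
For the same $k$, \eqref{reg} and the definition of $n_{j+1}$ give $g(k)\le6\log(n_{j+1}/n_j)$. Therefore
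\[
\|x_{k+1}-x_k\|\le\frac{6\,\|\bar u_j-\bar u_{j-1}\|}{k\,g(k)},
\]
and the numerator tends to zero.

\medskip\noindent\textbf{Length.}
We count the pairs $i<i'$ of consecutive retained indices with $n_{i'}\le k$. Every such pair satisfies $n_{i'}/n_i\ge G(n_i)^{1/4}$.

Suppose that the pair satisfies \eqref{R1}. Then $h(n_i)\le8\log(n_{i'}/n_i)$. By \eqref{reg}, $h\le11\log(n_{i'}/n_i)$ on $[n_i,n_{i'}]$, so this interval contributes at least $1/11$ to $\Lambda(k)^2$. There are thus at most $11\Lambda(k)^2$ pairs of this kind.

Suppose that the pair violates \eqref{R1}. Then $G(n_i)<1+\log n_i$. Moreover \eqref{R2} holds, so
\[
b_i>(n_i/n_{i'})^2>(1+\log n_i)^{-1/2}.
\]
If there are pairs of this kind, consider the last one and put $\tau:=\log n_i>0$. Their number is at most $B\sqrt{1+\tau}$. On the other hand $h(n_i)\le2\log(1+\tau)$. Using $\log(1+\tau)\le\tau/\sqrt{1+\tau}$, we get
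\[
\Lambda(k)^2\ge\frac{\tau}{h(n_i)}\ge\frac{\sqrt{1+\tau}}2 .
\]
There are thus at most $2B\Lambda(k)^2$ pairs of this kind.

The retained checkpoints form a subsequence of $(u_n)_n$. By the Cauchy--Schwarz inequality and Theorem~\ref{thm:triga}(iii),
\[
\ell_k\le\|\hat u_1-u_1\|+V(u)\sqrt{11+2B}\;\Lambda(k).\qedhere
\]
\end{proof}

\section{Optimal rates for particular cases}\label{sec:cases}

Within a class of methods, a sequence $W_k$ is \emph{optimal} for the velocity if two conditions hold:
\begin{itemize}
\item some method in the class has velocity $\cO(W_k)$ on every $f\in\cF$;
\item for no positive sequence $\omega_k\to0$ does a method in the class have, on every $f\in\cF$, velocity $\cO(\omega_kW_k)$ almost surely.
\end{itemize}
Optimality for the length is defined in the same way. By Theorems~\ref{thm:lower}, \ref{thm:local} and~\ref{thm:free}, the optimal velocity and length for the value rate $G(k)/k^2$ are $1/(k\,g(k))$ and $\Lambda(k)$ among all methods. Among local methods they are $1/(k\sqrt{g(k)})$ and $\sqrt{\log k}$.

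\subsection{Values of order \texorpdfstring{$k^{-p}$, $0<p<2$}{1/k\^{}p, 0<p<2}}

\begin{corollary}
Let $0<p<2$, and consider first-order methods with value rate $k^{-p}$ on the infinite-dimensional space $\cH$.
\begin{enumerate}
\item Among all of them, the optimal velocity is $1/(k\log k)$ and the optimal length is $\sqrt{\log\log k}$. Both are attained by \eqref{CP}.
\item Among the local ones, the optimal velocity is $1/(k\sqrt{\log k})$ and the optimal length is $\sqrt{\log k}$. Algorithm \eqref{SL} with $w_k=\gamma/(k\sqrt{1+\log k})$ attains both, for all $p<2$ simultaneously.
\end{enumerate}
\end{corollary}

\begin{proof}
For $G(t)=\ee\,t^{2-p}$ we have $g(t)\sim h(t)\sim(2-p)\log t$, and hence $\Lambda(k)^2\sim(2-p)^{-1}\log\log k$. For the last assertion, apply Theorem~\ref{thm:local} with $G(t)=\ee\,t$ and $\nu=2-p$.
\end{proof}

\subsection{Values of order \texorpdfstring{$k^{-2}$}{1/k\^{}2}}

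\begin{corollary}\label{cor:critical}
Consider first-order methods with value rate $k^{-2}$ on the infinite-dimensional space $\cH$.
\begin{enumerate}
\item Among all of them, the optimal velocity is $1/k$ and the optimal length is $\sqrt{\log k/\log\log k}$. Both are attained by \eqref{CP}.
\item Among the local ones, the optimal velocity is $1/k$ and the optimal length is $\sqrt{\log k}$. Both are attained by \ref{triga} under \eqref{crit}.
\end{enumerate}
\end{corollary}

\begin{proof}
For $G\equiv\ee$ we have $g\equiv1$ and $h(t)\sim\log\log t$, so $\Lambda(k)^2\sim\log k/\log\log k$. The claim about \ref{triga} follows from Theorem~\ref{thm:triga} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{remark}~
\begin{enumerate}
\item Corollary~\ref{cor:critical} is consistent with the estimates $\|x_{k+1}-x_k\|=o(1/k)$ of \cite{AP,Shehu,LHX}. It shows that the convergence $k\|x_{k+1}-x_k\|\to0$ has no rate valid for all objectives, whichever method with value rate $k^{-2}$ is used.
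\item The general theorems also cover intermediate rates. For example, $G(t)=\ee(1+\log t)$ gives the value rate $k^{-2}\log k$. The optimal velocity is then $1/(k\log\log k)$ among all methods and $1/(k\sqrt{\log\log k})$ among local ones.
\item Algorithms \eqref{SL} and \eqref{CP} reduce movement. We do not claim that they save gradient evaluations, or that the constant in the value estimate of Theorem~\ref{thm:local} is controlled by $L$ and $\|x^*\|$ alone.
\end{enumerate}
\end{remark}

\section{Conclusion, perspective}\label{sec:conclusion}

In infinite dimension, accepting a factor $G(k)$ in the value rate $k^{-2}$ allows the velocity $1/k$ to be divided by $\log G(k)$, or by $\sqrt{\log G(k)}$ for local methods, and by no factor of larger order. For the estimates \eqref{AHNrates} of \cite{AHN}, this means that the velocity rate is optimal at $p=2$. For $p<2$, a change of algorithm improves it to $1/(k\log k)$ while preserving minimum-norm selection. This sequence is not summable, and indeed no first-order method with a polynomial value rate has finite length on all of $\cF$.

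Some questions remain. The lower bounds use infinitely many orthogonal directions and give no asymptotic information in a fixed finite dimension. Algorithm \eqref{CP} uses function values, and we have not determined whether gradients alone suffice to reach the length $\sqrt{\log k/\log\log k}$ at the value rate $k^{-2}$. It is also natural to ask whether an adaptive choice of $(\varepsilon_k)_k$ inside \ref{triga} can attain the local bound $1/(k\sqrt{\log k})$ without subdividing steps.

\appendix
\section{Auxiliary results}

\begin{lemma}\label{lem:step}
Let $\varphi\colon\cH\to\mathbb R$ be convex with a $(1/s)$-Lipschitz gradient, and let $y^+:=y-s\nabla\varphi(y)$. Then, for all $u\in\cH$,
\[
s\varphi(y^+)+\frac12\|y^+-u\|^2\le s\varphi(u)+\frac12\|y-u\|^2 .
\]
\end{lemma}

\begin{proof}
The descent lemma and convexity give $\varphi(y^+)\le\varphi(u)+\ip{\nabla\varphi(y)}{y-u}-\frac s2\|\nabla\varphi(y)\|^2$. Multiply by $s$ and expand $\|y^+-u\|^2$.
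\end{proof}

\begin{lemma}\label{lem:qv}
Let $(q_k)_k$ be a sequence in $\cH$ with $\sum_k\|q_k\|^2/k<+\infty$ and $\sum_kk\|q_{k+1}-q_k\|^2<+\infty$. Then $V(q)<+\infty$ and $q_k\to0$.
\end{lemma}

\begin{proof}
Let $\Psi(a):=\|a\|a$. For $a,b\in\cH$,
\[
\Psi(a)-\Psi(b)=\frac{\|a\|+\|b\|}2\,(a-b)+\frac{\|a\|-\|b\|}2\,(a+b).
\]
The last term has a nonnegative inner product with $a-b$. It follows that
\[
\frac12\|a-b\|^2\le\|\Psi(a)-\Psi(b)\|\le(\|a\|+\|b\|)\,\|a-b\| .
\]
By the upper bound and the Cauchy--Schwarz inequality, $\Sigma:=\sum_k\|\Psi(q_{k+1})-\Psi(q_k)\|$ is finite. By the lower bound, $V(q)^2\le2\Sigma$. Finally, $\|q_k\|^2=\|\Psi(q_k)\|$ converges, and its limit is zero because $\sum_k\|q_k\|^2/k<+\infty$.
\end{proof}

\end{document}
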